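# Breaking Ties in Quasi-Bayesian Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online clustering algorithm of Li, Guedj and Loustau adds to the cumulative loss a variance term that involves its own past draws. We ask whether its output converges when the data are i.i.d. and the optimal clustering is not unique, a situation in which the ordinary Gibbs posterior oscillates forever. We show that the variance term breaks the tie. Let the inverse temperature be $\kappa(\log t)^\gamma/\sqrt t$. If $\gamma>1/2$, the draws converge almost surely to a single optimal clustering, for every bounded source whose optimal set is totally disconnected. The original calibration $\gamma=1/2$ is exactly critical. There, the quasi-posterior converges when the optima are isolated and nondegenerate, but it may alternate between two degenerate optima. On a circle of optima it follows a Brownian motion run at time $\log\log t$, with an explicit variance.

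## 1. Introduction

Online clustering is usually assessed through regret: the cumulative distortion of the predicted centers is compared with that of the best fixed centers (Li et al., 2018; Cohen-Addad et al., 2021; Gogate et al., 2026). Small regret does not imply that the predicted clustering settles down, even on an i.i.d. stream. When several clusterings are optimal, which is common for symmetric sources, a forecaster can jump between them at no cost.

Standard procedures do jump. The empirical $k$-means minimizer converges when the optimum is unique (Pollard, 1981), but ties make it unstable (Ben-David et al., 2007). A misspecified Bayesian posterior concentrates on the set of best parameters and need not have a limit (Berk, 1966). For stochastic versions of Lloyd's algorithm, Dasgupta et al. (2022) prove convergence to the set of stationary points, which guarantees neither a single limit nor optimality. In misspecified learning, Jin (2026) studies how local prior volume selects among minimizers, and Bervoets et al. (2025) obtain convergence to a mixture by damping Bayes' rule.

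The algorithm of Li et al. (2018) is not an ordinary Gibbs posterior. Like the SeqRand algorithm of Audibert (2009), it penalizes each candidate by the squared difference between its loss and the loss of the clustering actually drawn. This term was introduced to prove regret bounds, but it also attracts the algorithm towards its own past. Does the attraction make the clustering converge?

For inverse temperatures $\lambda_t=\kappa(\log t)^\gamma/\sqrt t$ we prove the following.

* If $\gamma>1/2$, then for every bounded source the quasi-posterior concentrates on a single optimal clustering, which moves slowly. If the optimal set is totally disconnected, the draws converge almost surely.
* If there are finitely many optima and they are nondegenerate, the quasi-posterior converges for every $\gamma>0$. We find the exact exponent at which the other optima are discarded. For $\gamma\le1/2$, convergence can fail with two degenerate optima.
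* If the optima are the rotations of one nondegenerate clustering and $\gamma>1/3$, the selected angle is a time-changed Brownian motion plus a convergent term. It converges if and only if $\gamma>1/2$.

Thus the calibration $\gamma=1/2$, which was chosen to optimize a regret bound, is also the threshold for convergence. We know of no earlier result on how SeqRand resolves ties.

The closest probabilistic model is the self-interacting diffusion of Benaïm et al. (2002). In particular, Raimond (2009) proves that a diffusion on the sphere, attracted by its past with strength of order $\log t$, has an occupation measure that converges to a Dirac mass. Our process also moves in the random, nonsmooth potential generated by the data. This potential is what keeps it wandering on the circle. Diffusions along a manifold of minimizers are also known for stochastic gradient descent with a small constant step (Li, Wang and Arora, 2022).

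Section 2 fixes the notation, Section 3 states the results and Section 4 works out two examples. Proofs are gathered in Section 5.

## 2. Quasi-Bayesian clustering of a random stream

Let $X_1,X_2,\dots$ be i.i.d. with a law $P$, called the *source*, supported in the ball $B_d(R)\subset\mathbb R^d$. Fix $p\ge1$. A *codebook* is an element of $\mathcal C=\bigcup_{k=1}^pB_d(2R)^k$, and its loss is
$$\ell(\mathbf c,x)=\min_j|c_j-x|_2^2\in[0,9R^2].$$
The loss is $6R$-Lipschitz for the Hausdorff distance $d_H$ between sets of centers. The prior $\pi$ is a mixture, with positive weights, of the uniform laws on the sets $B_d(2R)^k$. We write $\rho(h)=\int h\,\mathrm d\rho$, and $\mathcal K$ denotes the Kullback–Leibler divergence.

**Algorithm** (Li et al., 2018, Algorithm 2). Set $S_0=0$ and $\rho_0=\pi$. For $t=1,2,\dots$:

1. Draw $\hat{\mathbf c}_t\sim\rho_{t-1}$ and observe $X_t$.
2. Set $S_t(\mathbf c)=S_{t-1}(\mathbf c)+\ell(\mathbf c,X_t)+\frac{\lambda_{t-1}}2\big(\ell(\mathbf c,X_t)-\ell(\hat{\mathbf c}_t,X_t)\big)^2$.
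3. Set $\mathrm d\rho_t\propto e^{-\lambda_tS_t}\,\mathrm d\pi$.

Sampling is exact, and $\mathcal F_t$ is the $\sigma$-field of the first $t$ rounds. Given $\kappa,\gamma>0$, we assume that for all large $t$
$$\lambda_t=a_t/\sqrt t,\qquad a_t=\kappa(\log t)^\gamma.$$
The first values of $\lambda_t$ are arbitrary nonnegative numbers. Corollary 3 of Li et al. (2018) uses $\gamma=1/2$ and $\kappa=(d+2)/(2R^2)$.

Put $f_{\mathbf c}=\ell(\mathbf c,\cdot)$ and $\ell^\star=\min_{\mathbf c}P(f_{\mathbf c})$. The excess distortion and the optimal set are
$$r(\mathbf c)=P(f_{\mathbf c})-\ell^\star,\qquad\mathcal M=\{r=0\}.$$
We call $P$ *nondegenerate* if $r\ge b\,d_H(\cdot,\mathcal M)^2$ for some $b>0$.

The algorithm sees codebooks only through their losses. With $\|\cdot\|$ the norm of $L^2(P)$, we therefore use
$$D(\mathbf c,\mathbf c')=\|f_{\mathbf c}-f_{\mathbf c'}\|,\qquad U(\mathbf c,\varepsilon)=\{\mathbf c':D(\mathbf c,\mathbf c')\le\varepsilon\}.$$
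Let $\overline{\mathcal M}$ be the compact metric space obtained from $(\mathcal M,D)$ by identifying codebooks at distance zero. We say that $\rho_t$ *converges to* $\mathbf c$ if $\rho_t(U(\mathbf c,\varepsilon))\to1$ for all $\varepsilon>0$.

**Remark 1.** Suppose that $P$ charges no hyperplane. An optimal codebook then has $p$ distinct centers, with cells of positive mass. Two distinct points are equidistant from $X_1$ with probability zero. Hence $D$ separates optimal sets of centers, and by compactness $D$-convergence to an optimal codebook is convergence of the centers.

Finally, let
$$\beta_t=t\lambda_t,\qquad\mathrm d\mu_t\propto e^{-\beta_tr}\,\mathrm d\pi.$$
This deterministic measure is what $\rho_t$ would be without sampling noise and without the variance term.

## 3. Convergence of the quasi-posterior

For comparison, we first record Berk's phenomenon in our setting.

**Proposition 1.** *Let $P$ be nondegenerate, with $\mathcal M$ finite and $|\overline{\mathcal M}|\ge2$. If the variance term is removed from $S_t$, then almost surely $\liminf_t\rho_t(U(\mathbf c^\star,\varepsilon))=0$ for all $\mathbf c^\star\in\mathcal M$ and all small $\varepsilon>0$.*

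### 3.1. Concentration on one codebook

The following assumption says that no optimum is starved of prior mass, relative to the nearly optimal codebooks.

**Assumption $\mathcal A(\gamma)$.** *For every $\varepsilon>0$, as $\beta\to\infty$,*
$$Q(\beta,\varepsilon):=\sup_{\mathbf c^\star\in\mathcal M}\log\frac{\pi(e^{-\beta r/2})}{\pi(e^{-\beta r}\mathbb 1_{U(\mathbf c^\star,\varepsilon)})}=o\big((\log\beta)^{2\gamma}\big).$$

**Lemma 1.** *If $\gamma>1/2$, then $\mathcal A(\gamma)$ holds for every source. It holds for every $\gamma>0$ if $P$ is nondegenerate with $\mathcal M$ finite, or if $P$ satisfies Assumption $\mathcal O$ of Section 3.3.*

**Theorem 1.** *Under $\mathcal A(\gamma)$, there is an adapted sequence $\mathbf c^\circ_t\in\mathcal M$ such that, almost surely,*
$$\sup_{\mathbf c\in\mathcal C}\left|\frac1{a_t^2}\log\frac{\mathrm d\rho_t}{\mathrm d\mu_t}(\mathbf c)+D(\mathbf c,\mathbf c^\circ_t)^2\right|\longrightarrow0\tag{1}$$
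*and*
$$\max_{t\le s\le At}D(\mathbf c^\circ_s,\mathbf c^\circ_t)\longrightarrow0\quad\text{for every }A>1.\tag{2}$$

In particular, $\rho_t$ gives mass at most $e^{-(\varepsilon^2+o(1))a_t^2}$ to the complement of $U(\mathbf c_t^\circ,\varepsilon)$. Nothing is assumed about the geometry of $\mathcal M$.

**Remark 2.** The proof uses only that the loss is bounded and Lipschitz on a compact finite-dimensional parameter set, and that balls have polynomial prior mass. It therefore applies to other losses. For example, it covers finitely many experts with bounded i.i.d. loss vectors and a positive prior, where $\mathcal A(\gamma)$ always holds.

### 3.2. Totally disconnected optimal sets

**Corollary 1.** *Assume $\mathcal A(\gamma)$, and let $\overline{\mathcal M}$ be totally disconnected (for instance finite or countable). Then $\rho_t$ converges almost surely to a random $\mathbf c_\infty\in\mathcal M$. If $\gamma>1/2$, then also $D(\hat{\mathbf c}_t,\mathbf c_\infty)\to0$ almost surely.*

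This costs little in the worst case. For $\gamma\ge1/2$ and nonincreasing $(\lambda_t)$, Theorem 1 of Li et al. (2018), with the computation behind their Corollary 3, bounds the expected regret on any sequence in $B_d(R)$ by $O(\sqrt T(\log T)^\gamma)$.

**Corollary 2.** *Assume $\mathcal A(\gamma)$, and let $\overline{\mathcal M}$ be finite. Let $\varepsilon>0$ be smaller than all distances between its distinct points. Almost surely, for every $\mathbf c^\star\in\mathcal M$,*
$$\rho_t(U(\mathbf c^\star,\varepsilon))=\exp\big(-(\chi+o(1))(\log t)^{2\gamma}\big),\qquad\chi=\kappa^2D(\mathbf c^\star,\mathbf c_\infty)^2.$$
*When $\gamma=1/2$, the number of $t\le T$ with $\hat{\mathbf c}_t\in U(\mathbf c^\star,\varepsilon)$ stays bounded if $\chi>1$, and is $T^{1-\chi+o(1)}$ if $\chi<1$.*

The range $\gamma>1/2$, in which no regularity is needed, cannot be enlarged.

**Proposition 2.** *Let $d=1$, $p=2$ and $\gamma\le1/2$. For all $\kappa,R>0$ there is a source with exactly two optimal sets of centers, at positive distance $D$, such that almost surely $\limsup_t\rho_t(U(\mathbf c^\star,\varepsilon))=1$ for each of them and every $\varepsilon>0$.*

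### 3.3. A circle of optima

Let $d\ge2$, let the orthogonal group $O(2)$ act on the first two coordinates, and denote by $O_\theta$ the rotation of angle $\theta$.

**Assumption $\mathcal O$.** *The source is $O(2)$-invariant, nondegenerate, and charges no hyperplane. Up to the order of the centers, $\mathcal M$ consists of the rotations $\mathbf c(\theta)=O_\theta\mathbf c(0)$ of one codebook, and these are not all equal.*

Let $\omega$ be the smallest period of the set of centers $\mathbf c(\theta)$. Let $\varphi'(\theta,x)$ be the right derivative in $\theta$ of $\varphi(\theta,x)=\ell(\mathbf c(\theta),x)$. Put
$$g=\mathbb E\,\varphi'(0,X_1)^2,\qquad\sigma(t)=\frac1{4g\kappa^2}\int_e^t\frac{\mathrm ds}{s(\log s)^{2\gamma}}.$$
We shall see that $g>0$. Write $\mathbf c_t^\circ=\mathbf c(\theta_t^\circ)$ for the codebook of Theorem 1.

**Theorem 2.** *Assume $\mathcal O$ and $\gamma>1/3$. On an extension of the probability space there is a standard Brownian motion $B$ such that*
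$$\theta^\circ_t-B(\sigma(t))\quad\text{converges almost surely in }\mathbb R/\omega\mathbb Z.$$
*Hence $\rho_t$ converges almost surely if $\gamma>1/2$. If $\gamma\le1/2$, then almost surely every optimal codebook is a limit point of $(\mathbf c_t^\circ)$. For $\gamma=1/2$,*
$$\sigma(t)=\frac{\log\log t}{4g\kappa^2}.$$

The clock does not depend on the curvature of $r$ across $\mathcal M$. Informally, the variance terms act as quadratic penalties centered at past iterates, and such penalties turn follow-the-leader into gradient descent (McMahan, 2011). Here the resulting steps are $1/(g\sum_{s<t}\lambda_s)$, which are square-summable exactly when $\gamma>1/2$.

The difficulty is that the loss has kinks. Per unit of $\log t$, our pathwise bound on the error of this approximation is about $a_t^{-3/2}$, which exceeds the variance $a_t^{-2}$ to be identified. We use a coupling to show that the errors cancel.

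We leave open the motion of $\mathbf c_t^\circ$ on more general connected optimal sets.

## 4. Two toy examples

Both examples use $R=1$, $p=2$ and the original calibration $\gamma=1/2$, $\kappa=(d+2)/2$.

**Model 1** (three collinear points). Let $P$ be uniform on $\{-e_1,0,e_1\}\subset\mathbb R^d$. The optima are $\{-e_1,e_1/2\}$ and $\{-e_1/2,e_1\}$, and near each of them $r$ is a positive definite quadratic form. Their losses on the three points are $(0,\frac14,\frac14)$ and $(\frac14,\frac14,0)$, so $D^2=1/24$.

By Corollary 1 and symmetry, $\rho_t$ converges to each optimum with probability $1/2$. By Corollary 2, the other one keeps mass $t^{-(d+2)^2/96+o(1)}$. It is drawn infinitely often if $d\le7$, and finitely often if $d\ge8$.

**Model 2** (the unit circle). Let $P$ be uniform on the unit circle of $\mathbb R^2$. Suppose that the cells of $\mathbf c$ cut arcs $J_1,J_2$ of lengths $2\alpha$ and $2(\pi-\alpha)$, with centroids $z_1,z_2$. The distortion is then
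$$1-\frac{\sin^2\alpha}{\alpha(\pi-\alpha)}+\sum_jP(J_j)|c_j-z_j|_2^2.$$
Since $\sin\alpha\le4\alpha(\pi-\alpha)/\pi^2$, the fraction is at most $4/\pi^2-(16/\pi^4)(\alpha-\pi/2)^2$, with equality at $\alpha=\pi/2$. So $\mathcal O$ holds, with $\mathbf c(0)=\{\pm(2/\pi)e_1\}$. Here
$$\varphi(\theta,x)=1+\frac4{\pi^2}-\frac4\pi|\cos(\arg x-\theta)|,\qquad g=\frac8{\pi^2}.$$
Up to a convergent term, the line separating the two clusters has angle $B\big(\frac{\pi^2}{128}\log\log t\big)$.

## 5. Proofs

The letters $b$ and $C$ denote positive constants that may depend on the source and on the parameters of the algorithm. We put
$$L_t=\log\log t,\qquad\Lambda_t=\sum_{s<t}\lambda_s=2a_t\sqrt t\,\big(1+O(1/\log t)\big),\qquad\varepsilon_t=\frac{\lambda_t}{\Lambda_{t+1}}\sim\frac1{2t}.$$
Note that $\lambda_t\Lambda_t/2\sim a_t^2$ and $\log\beta_t\sim\frac12\log t$.

### 5.1. Proof of Lemma 1 and preliminary estimates

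For large $\beta$, the $d_H$-ball of radius $1/\beta$ around $\mathbf c^\star\in\mathcal M$ lies in $U(\mathbf c^\star,\varepsilon)$. It has prior mass at least $b\beta^{-pd}$, and $\beta r\le6R$ on it. Hence $Q(\beta,\varepsilon)=O(\log\beta)$, which proves the first claim.

In the other two cases, each optimal codebook has $p$ distinct centers, which are the centroids of cells of positive mass. (When $\mathcal M$ is finite, this is because a redundant center could be moved freely.) Keeping the cells fixed shows that $r\le d_H(\cdot,\mathcal M)^2$ near $\mathcal M$, so $r\asymp d_H(\cdot,\mathcal M)^2$. The set $\mathcal M$ is a compact submanifold, of dimension $m\in\{0,1\}$, of the interior of $B_d(2R)^p$. Both integrals in $Q$ are therefore of order $\beta^{-(pd-m)/2}$, and $Q$ is bounded in $\beta$. ∎

The same ball shows that the nonnegative, nondecreasing function $F(\beta)=-\log\pi(e^{-\beta r})$ is $O(\log\beta)$, and that
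$$\mu_t(r>\delta)\le C\beta_t^{pd}e^{-\beta_t\delta}\qquad(\delta>0).\tag{3}$$

Define the weighted average of past quasi-posteriors, with its mean and variance in $L^2(P)$:
$$\nu_t=\frac1{\Lambda_t}\sum_{s<t}\lambda_s\rho_s,\qquad m_t=\nu_t(f),\qquad w_t=\nu_t(\|f-m_t\|^2).$$
Then $\nu_t(D(\mathbf c,\cdot)^2)=\|f_{\mathbf c}-m_t\|^2+w_t$, and
$$S_t(\mathbf c)=t\ell^\star+tr(\mathbf c)+W_t(\mathbf c)+\frac{\Lambda_t}2\nu_t\big(D(\mathbf c,\cdot)^2\big)+N_t(\mathbf c).\tag{4}$$
Here $W_t(\mathbf c)=\sum_{s\le t}(f_{\mathbf c}(X_s)-P(f_{\mathbf c}))$. The martingale $N_t(\mathbf c)$ is the sum of the variance terms minus their conditional means, and its increments are $O(\lambda_{t-1})$.

We use the following standard inequality. Let $\mathcal G$ be a class of functions bounded by $C_0$, with an envelope of $L^2(P)$-norm at most $\delta$. Suppose that for each $\eta\in(0,1)$ it is covered by $(C_0/\eta)^{C_0}$ brackets of $L^2(P)$-size $\eta\delta$. Then, for $1\le x\le\delta\sqrt n$,
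$$\mathbb P\Big(\max_{t\le n}\sup_{h\in\mathcal G}\Big|\sum_{s\le t}(h(X_s)-P(h))\Big|>x\delta\sqrt n\Big)\le Ce^{-x^2/C},\tag{5}$$
where $C$ depends only on $C_0$. This combines Theorem 2.14.2 of van der Vaart and Wellner (1996), the concentration inequality of Talagrand (1996) and the maximal inequality of Montgomery-Smith (1993).

Call a sequence indexed by $n$ *negligible* if it is $O((\log n)^{-A})$ for every $A$.

**Lemma 2.** *The probability that one of the following bounds fails for some $t\ge n$ is negligible:*

* (N1) $\sup|W_t|\le\sqrt t\,L_t$;
* (N2) $|W_t(\mathbf c)-W_t(\mathbf c')|\le t^{1/3}$ *whenever* $d_H(\mathbf c,\mathbf c')\le t^{-1/5}$;
* (N3) $\sup|N_t|\le t^{1/3}$.

*Proof.* By (5), the probability that (N1) fails in the block $(2^{i-1},2^i]$ is at most $Ce^{-(\log i)^2/C}$. Sum over $i\ge\log_2n$. For (N2) and (N3), take a $1/t$-net of $\mathcal C$. It has polynomial size and changes both processes by $O(1)$. The Azuma–Hoeffding inequality then bounds the failure probability at time $t$ by $Ct^Ce^{-bt^{1/15}}$. ∎

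Since $a_tL_t=o(a_t^2)$, it follows that for every source, almost surely and uniformly in $\mathbf c$,
$$\log\frac{\mathrm d\rho_t}{\mathrm d\mu_t}(\mathbf c)=-a_t^2\|f_{\mathbf c}-m_t\|^2-\log\mu_t\big(e^{-a_t^2\|f-m_t\|^2}\big)+o(a_t^2).\tag{6}$$

### 5.2. Proof of Proposition 1

Without the variance term, $\mathrm d\rho_t\propto e^{-\lambda_tW_t}\mathrm d\mu_t$. By (3), nondegeneracy and (N1), the mass of $\{d_H(\cdot,\mathcal M)>t^{-1/5}\}$ tends to zero. By the proof of Lemma 1, the $t^{-1/5}$-neighborhood of each optimum has $\mu_t$-mass bounded below.

Choose $\mathbf c'\in\mathcal M$ with $D(\mathbf c^\star,\mathbf c')>0$. Optima at distance zero almost surely have the same $W_t$, so (N2) gives, for small $\varepsilon$,
$$\rho_t(U(\mathbf c^\star,\varepsilon))\le Ce^{-\lambda_t(W_t(\mathbf c^\star)-W_t(\mathbf c'))}+o(1).$$
The difference in the exponent is a centered random walk with positive variance. The law of the iterated logarithm concludes the proof. ∎

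### 5.3. Proof of Theorem 1

All estimates hold almost surely. Let $\mathbf c_t^\circ$ be a measurable minimizer of $\|f_{\mathbf c}-m_t\|^2$ over $\mathcal M$, and let $h_t$ be the minimum. We shall bound from both sides the free energy
$$\Phi_t=-\frac1{\lambda_t}\log\pi(e^{-\lambda_tS_t})=\min_\rho\Big\{\rho(S_t)+\frac{\mathcal K(\rho,\pi)}{\lambda_t}\Big\},$$
in which the minimum is attained at $\rho_t$.

*Step 1: risk and entropy.* Assumption $\mathcal A(\gamma)$ gives $\mu_t(U(\mathbf c_t^\circ,\varepsilon))=e^{-o(a_t^2)}$ for every $\varepsilon>0$, and $\mu_t(e^{\beta_tr/2})=e^{o(a_t^2)}$. The first fact implies
$$0\le-\log\mu_t\big(e^{-a_t^2\|f-m_t\|^2}\big)\le a_t^2(h_t+o(1)).\tag{7}$$
By compactness, $D(\mathbf c,\mathcal M)\to0$ as $r(\mathbf c)\to0$. So for each $\eta>0$ there is $C_\eta$ such that, for all $t$ and $\mathbf c$,
$$\|f_{\mathbf c}-m_t\|^2\ge h_t-\eta-C_\eta r(\mathbf c).\tag{8}$$
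As $a_t^2=o(\beta_t)$, (6)–(8) yield $\log(\mathrm d\rho_t/\mathrm d\mu_t)\le o(a_t^2)+\beta_tr/4$. Hence $\rho_t(e^{\beta_tr/4})\le e^{o(a_t^2)}$. Jensen's inequality gives $\beta_t\rho_t(r)=o(a_t^2)$, and then $\mathcal K(\rho_t,\mu_t)=o(a_t^2)$. Since $\mathcal K(\rho_t,\pi)=\mathcal K(\rho_t,\mu_t)-\beta_t\rho_t(r)+F(\beta_t)$, we get
$$\rho_t(r)=o(\lambda_t),\qquad\mathcal K(\rho_t,\pi)=F(\beta_t)+o(a_t^2).\tag{9}$$

*Step 2: upper bound.* Let $\mathrm d\tilde\rho_t\propto e^{-\lambda_tS_{t+1}}\mathrm d\pi$. We have $\mathrm d\tilde\rho_t/\mathrm d\rho_t=1+O(\lambda_t)$, and $\rho_t(|\log(\mathrm d\rho_t/\mathrm d\pi)|)\le\mathcal K(\rho_t,\pi)+1$. Therefore $\mathcal K(\tilde\rho_t,\pi)=F(\beta_t)+o(a_t^2)$. Using $\tilde\rho_t$ as a competitor in $\Phi_{t+1}$,
$$\Phi_{t+1}-\Phi_t\le-\frac1{\lambda_t}\log\rho_t\big(e^{-\lambda_t(S_{t+1}-S_t)}\big)+\Big(\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\Big)\big(F(\beta_t)+o(a_t^2)\big).\tag{10}$$

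Write $\bar f_t=\rho_t(f)$ and $V_t=\rho_t(\|f-\bar f_t\|^2)$. Put $\bar\ell=\bar f_t(X_{t+1})$ and $\hat\ell=\ell(\hat{\mathbf c}_{t+1},X_{t+1})$. Because $e^{-z-z^2/2}=1-z+O(|z|^3)$, the first term on the right of (10) equals
$$\hat\ell-\frac1{\lambda_t}\log\big(1-\lambda_t(\bar\ell-\hat\ell)+O(\lambda_t^3)\big)=\bar\ell+\frac{\lambda_t}2(\bar\ell-\hat\ell)^2+O(\lambda_t^2).$$
Its conditional mean given $\mathcal F_t$ is $\ell^\star+\rho_t(r)+\lambda_tV_t/2+O(\lambda_t^2)$. The centered terms form a martingale with bounded increments, which is $O(\sqrt TL_T)=o(\Lambda_T)$ at time $T$.

Now sum (10) from a fixed large time. Using (9), the monotonicity of $F$ and $a_T^2/\lambda_T=O(\Lambda_T)$, we obtain
$$\Phi_T\le T\ell^\star+\frac12\sum_{t<T}\lambda_tV_t+\frac{F(\beta_T)}{\lambda_T}+o(\Lambda_T).$$

*Step 3: lower bound.* By (4), (9) and Lemma 2,
$$\Phi_T\ge T\ell^\star+\frac{\Lambda_T}2\Big(\rho_T(\|f-m_T\|^2)+w_T\Big)+\frac{F(\beta_T)}{\lambda_T}-o(\Lambda_T).$$
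The variance of a mixture is at least the average of the variances, so $\Lambda_Tw_T\ge\sum_{t<T}\lambda_tV_t$. Comparing the two bounds gives
$$\rho_T(\|f-m_T\|^2)\longrightarrow0.$$
Integrating (8) against $\rho_T$ now shows that $h_T\to0$. Thus (6) and (7) give (1). Finally, $\|m_{t+1}-m_t\|=\varepsilon_t\|\bar f_t-m_t\|=o(1/t)$, which gives (2). ∎

### 5.4. Proof of Corollaries 1 and 2

In a compact metric space, a sequence whose increments tend to zero has a connected set of limit points. So (2) shows that $\mathbf c_t^\circ$ converges, and (1) shows that $\rho_t$ converges to the same limit. When $\gamma>1/2$, the bounds $e^{-(\varepsilon^2+o(1))a_t^2}$ are summable. The conditional Borel–Cantelli lemma then gives $D(\hat{\mathbf c}_{t+1},\mathbf c_t^\circ)\to0$. This proves Corollary 1.

For Corollary 2, let $0<\varepsilon'<\varepsilon$. By (3), the set $U(\mathbf c^\star,\varepsilon)\setminus U(\mathbf c^\star,\varepsilon')$ has $\mu_t$-mass at most $e^{-b\beta_t}$ for large $t$. By $\mathcal A(\gamma)$, the set $U(\mathbf c^\star,\varepsilon')$ has $\mu_t$-mass $e^{-o(a_t^2)}$. Apply (1) and let $\varepsilon'\to0$.

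By Lévy's extension of the Borel–Cantelli lemma, the number of visits is finite if $\sum_t\rho_t(U(\mathbf c^\star,\varepsilon))$ converges, and is asymptotic to its partial sums otherwise. ∎

### 5.5. Proof of Proposition 2

We build two optima that take turns being the flatter one.

*The source.* Let $x_1=1/12$ and $x_{n+1}=x_n^4$. For $i=1,2$, let $\psi_i$ be the even convex function with $\psi_i(0)=\psi_i'(0)=0$ and, for almost every $x>0$,
$$\psi_i''(x)=\begin{cases}x_{n+1}&\text{if }x\in(x_{n+1},x_n]\text{ and }n\equiv i\pmod2,\\1&\text{otherwise.}\end{cases}$$
Put $u_i=i/3$ and $J=[1/4,3/4]$. Choose $\psi\in C^{1,1}(J)$ equal to $\psi_i(u-u_i)$ for $|u-u_i|\le x_1$, and positive elsewhere. Set
$$G(u)=\delta\sqrt{u(1-u)(1-\delta\psi(u))}\qquad(u\in J),$$
and extend $G$ linearly on both sides so that $G(0)=G(1)=0$.

The function $\sqrt{u(1-u)}$ has second derivative at most $-2$. At the ends of $J$ its slopes are $\pm1/\sqrt3$, while those of the chords are $\pm\sqrt3$. So for small $\delta$, the function $G$ is concave, and strictly concave on $J$. Let $P$ be the law of $X=-G'(V)$, with $V$ uniform on $[0,1]$. Then $|X|\le2\delta\le R$ for small $\delta$.

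Since $X$ is nondecreasing in $V$, the nearest-center assignment is given by a threshold on $V$. The distortion of $c_1\le c_2$ is therefore
$$\inf_{0<u<1}\Big\{\mathbb EX^2-\frac{G(u)^2}{u(1-u)}+u(c_1-z_1(u))^2+(1-u)(c_2-z_2(u))^2\Big\},$$
where $z(u)=(-G(u)/u,\;G(u)/(1-u))$. The fraction equals $\delta^2-\delta^3\psi(u)$ on $J$ and decreases as $u$ moves away from $J$. Thus the optima are $z(u_1)$ and $z(u_2)$, and near them
$$r(\mathbf c)\asymp\min_{u\in J}\big\{\psi(u)+|\mathbf c-z(u)|_2^2\big\}.$$
Both coordinates of $z$ have positive continuous derivatives on $J$. The four centers are distinct and $P$ has an atomless part, so the two optima are at positive distance $D$.

*The oscillation.* Fix small neighborhoods $U_1,U_2\subset[-3\delta,3\delta]^2$ of the optima, symmetric in the two centers. For large $n$, choose $t$ with $\beta:=\beta_t\in[1/x_{n+1},2/x_{n+1}]$. Let $i\equiv n\pmod2$ and $j=3-i$.

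We have $\psi_i\le2x_{n+1}$ on $[-x_n,x_n]$. Hence $r=O(1/\beta)$ on a tube in $U_i$ with length of order $\beta^{-1/4}$ and width $\beta^{-1/2}$. On the other hand,
$$\psi_j(x)\ge\tfrac12\big(\min(|x|,x_n)-x_{n+1}\big)_+^2.$$
So $U_j\cap\{\beta r\le\log^2\beta\}$ has area $O(\beta^{-1}\log^2\beta)$. For large $n$ it follows that
$$\mu_t(U_j)/\mu_t(U_i)\le C\beta^{-1/4}\log^2\beta\le t^{-1/9}.$$

On $U_1\cup U_2$ the losses are at most $25\delta^2$, so $\|f_{\mathbf c}-m_t\|^2$ varies there by at most $450R^2\delta^2$. Take $\delta$ small enough that $450R^2\delta^2\kappa^2<1/9$. Since $a_t^2\le\kappa^2\log t$, (6) gives $\rho_t(U_j)/\rho_t(U_i)\to0$ along the chosen times. By (3) and (6), $\rho_t(U_1\cup U_2)\to1$. The index $i$ alternates with $n$, which concludes the proof. ∎

### 5.6. Proof of Theorem 2

The reflection of $\mathbf c(0)$ is optimal, so it is a rotation of $\mathbf c(0)$. After shifting the origin of angles, we may assume that the reflection in the axis of angle $0$ maps $\mathbf c(\theta)$ to $\mathbf c(-\theta)$.

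*Step 1: regularity along the circle.* The function $\varphi(\cdot,x)$ is a minimum of functions with bounded first and second derivatives. Hence $\varphi'$ is bounded and $\theta\mapsto\varphi'(\theta,x)-C\theta$ is nonincreasing. By invariance, the law of $\varphi'(\theta,X_1)$ is centered and does not depend on $\theta$. For $\theta\le\vartheta\le\theta+\delta$,
$$\varphi'(\theta+\delta,x)-C\delta\le\varphi'(\vartheta,x)\le\varphi'(\theta,x)+C\delta.\tag{11}$$
For bounded $\delta$, this bracket has $L^1(P)$-size $2C\delta$ and $L^2(P)$-size $O(\sqrt\delta)$.

Let $k(y)=D(\mathbf c(0),\mathbf c(y))^2$. Then $k''(y)=2\,\mathbb E\,\varphi'(0,X_1)\varphi'(y,X_1)$, which is Lipschitz by (11). By Remark 1, $k$ vanishes only on $\omega\mathbb Z$, so $g>0$. With $I=[-\omega/2,\omega/2]$, we obtain
$$k(y)\ge by^2\ \text{ on }I,\qquad k(y)=gy^2+\tilde k(y),\qquad|\tilde k^{(j)}(y)|\le C|y|^{3-j}\ \text{ on }\mathbb R\quad(j=0,1,2).$$

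Write $W_t(\theta)=W_t(\mathbf c(\theta))$. Its right derivative is $Z_t(\theta)=\sum_{s\le t}\varphi'(\theta,X_s)$. Lemma 2 remains true with the additional bound

* (N4) $|Z_t(\theta)-Z_t(\vartheta)|\le\sqrt t\,L_t\,(|\theta-\vartheta|+1/a_t)^{1/2}$ for all $\theta,\vartheta$.

Indeed, by (11) we may apply (5) to the increments of $\varphi'$ within an interval of length $2\delta$, with an envelope of norm $O(\sqrt\delta)$. For $t\in(2^{i-1},2^i]$, take the dyadic $\delta\ge1/a_{2^i}$ and the intervals starting on $\delta\mathbb Z$. By periodicity, $O(i^\gamma)$ intervals suffice, and each fails with probability at most $Ce^{-(\log i)^2/C}$. Since $Z_t$ integrates to zero over a period, (N4) also gives $|Z_t|\le C\sqrt tL_t$.

*Step 2: reduction to the circle.* Let $\rho_t^\circ$ be the law on $\mathbb R/\omega\mathbb Z$ with density proportional to $e^{-\lambda_tS_t(\mathbf c(\theta))}$.

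By invariance, $\mu_t$ is the law of $O_\Theta\mathbf z$, where $\Theta$ is uniform and $\mathbf z$ is an independent codebook with $d_H(\mathbf z,\mathbf c(0))=d_H(\mathbf z,\mathcal M)$. By (3), this distance exceeds $t^{-1/5}$ with probability $O(e^{-bt^{1/10}})$.

The density $\mathrm d\rho_t/\mathrm d\mu_t$ is proportional to $e^{-\lambda_t(S_t-tr)}$. Under (N1)–(N3), the exponent has oscillation $O(a_t^2)$. Outside the above exceptional event, its values at $O_\Theta\mathbf z$ and $\mathbf c(\Theta)$ differ by $O(t^{-1/7})$. So, uniformly over functions $h$ with bounded supremum and Lipschitz norms,
$$\rho_t(h)=\rho_t^\circ(h\circ\mathbf c)+O(t^{-1/7}).\tag{12}$$

Put $\nu_t^\circ=\Lambda_t^{-1}\sum_{s<t}\lambda_s\rho_s^\circ$, and suppose that (N1)–(N3) hold on $[\sqrt t,t]$. Insert (12) in (4), bounding the terms with $s<\sqrt t$ trivially. This gives
$$\lambda_tS_t(\mathbf c(\theta))=\beta_t\ell^\star+H_t(\theta)+O(t^{-1/8}),\qquad H_t=\lambda_tW_t+\frac{\lambda_t\Lambda_t}2\,k*\nu_t^\circ.\tag{13}$$

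*Step 3: a moving frame.* Fix a large time $n_0$. Draw an auxiliary angle $\alpha\in[0,2\pi)$ with density proportional to $e^{-\lambda_{n_0}S_{n_0}(\mathbf c(\alpha))}$, and include it in $\mathcal F_t$ for $t\ge n_0$. Let $\tilde\nu_{n_0}$ be the lift of $\nu_{n_0}^\circ$ to the real interval $\alpha+I$. For $t\ge n_0$, define recursively:

* $\theta_t$ and $q_t$, the mean and variance of $\tilde\nu_t$;
* $p_t$, the density on $I$ proportional to $e^{-\lambda_tS_t(\mathbf c(\theta_t+y))}$, and $v_t$, its mean;
* $\tilde\nu_{t+1}(\mathrm dz)=(1-\varepsilon_t)\tilde\nu_t(\mathrm dz)+\varepsilon_t\,p_t(z-\theta_t)\,\mathrm dz$.

Then $\tilde\nu_t$ is a lift of $\nu_t^\circ$, and
$$\theta_{t+1}=\theta_t+\varepsilon_tv_t,\qquad q_{t+1}\le(1-\varepsilon_t)q_t+\varepsilon_t\int y^2p_t(y)\,\mathrm dy.\tag{14}$$
This construction commutes with $O(2)$, up to shifting all lifts by a multiple of $2\pi$.

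For a small constant $q_\star$ and $n_0\le n\le\infty$, let $\Omega_n$ be the event that $q_{n_0}\le q_\star$ and that (N1)–(N4) hold at all times between $\sqrt{n_0}$ and $n$. Then $\mathbb P(\Omega_n\setminus\Omega_\infty)$ is negligible. By (1), (2), (12) and $\Lambda_{\lfloor t/A\rfloor}/\Lambda_t\to A^{-1/2}$, both $\rho_t^\circ$ and $\nu_t^\circ$ concentrate at $\theta_t^\circ$. Hence $\mathbb P(\Omega_\infty)\to1$ as $n_0\to\infty$.

We now work on $\Omega_\infty$, where all constants are deterministic. Put $K_t(y)=k*\nu_t^\circ(\theta_t+y)$. Since $\theta_t$ is the mean of $\tilde\nu_t$,
$$K_t(y)=gy^2+gq_t+\int\tilde k(\theta_t+y-z)\,\tilde\nu_t(\mathrm dz).\tag{15}$$
Thus $|K_t'(0)|\le Cq_t$. Also $|K_t''-k''|\le C\sqrt{q_t}$, because $k''$ is Lipschitz. As long as $q_t\le q_\star$, it follows that for $y\in I$
$$by^2-C\zeta_t|y|\le\frac{H_t(\theta_t+y)-H_t(\theta_t)}{a_t^2}\le Cy^2+C\zeta_t|y|,\qquad\zeta_t=q_t+\frac{L_t}{a_t}.\tag{16}$$

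Consider any density on $I$ proportional to $e^{-H}$, where $H$ obeys the same bounds as $H_t(\theta_t+\cdot)-H_t(\theta_t)$, up to an additive $O(1)$. Its normalizing constant is at least $b/(a_t^2\zeta_t)$. For $|y|\ge C\zeta_t$ we have $H(y)\ge ba_t^2y^2/2-O(1)$. Since $a_t\zeta_t\ge1$, its $j$th absolute moment is at most $C_j\zeta_t^j$.

For small $q_\star$, (14) therefore gives
$$q_{t+1}\le(1-\varepsilon_t/2)q_t+C\varepsilon_tL_t^2/a_t^2.$$
If $n_0$ is large, then $q_t\le q_\star$ persists by induction. Iterating gives $q_t\le CL_t^2/a_t^2$ for $t\ge n_0^2$. Consequently, for $n_0^2\le s\le t$,
$$\int|y|^jp_t(y)\,\mathrm dy\le C_j\Big(\frac{L_t}{a_t}\Big)^j,\qquad|\theta_t-\theta_s|\le C\frac{L_s}{a_s}\log\frac ts.\tag{17}$$
In particular, $\theta_t-\theta_t^\circ\to0$ modulo $\omega$.

*Step 4: linearization.* By periodicity, $H_t'e^{-H_t}$ integrates to zero over a period. By (13), it follows that $\int H_t'(\theta_t+y)p_t(y)\,\mathrm dy=o(1)$. By (15), $K_t'(y)=2gy+O(y^2+q_t)$. Using (N4) and (17), we get
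$$\lambda_tZ_t(\theta_t)+g\lambda_t\Lambda_tv_t=O(L_t^2a_t^{1/2}).\tag{18}$$

Let $\alpha_i$ be a measurable minimizer of $S_{2^i}(\mathbf c(\cdot))$. Put $\xi_s=\varphi'(\alpha_i,X_s)$ for $2^i<s\le2^{i+1}$, and $\xi_1=\varphi'(0,X_1)$. The conditional law of $\xi_s$ given $\mathcal F_{s-1}$ is fixed. So the $\xi_s$ are i.i.d., bounded and centered, with variance $g$, and they do not depend on $n_0$. Let $Y_t=\sum_{s\le t}\xi_s$.

By (13) and (16), $\alpha_i$ is within $CL_{2^i}/a_{2^i}$ of $\theta_{2^i}$ modulo $\omega$. Compare $Z_t(\theta_t)$ with $Y_t$ block by block, using (N4) and (17). For $t\ge n_0^6$,
$$|Z_t(\theta_t)-Y_t|\le Ct^{1/3}+C\sum_{t^{1/3}\le2^i<t}2^{i/2}L_t\Big(\frac{L_t}{a_t}\Big(1+\log\frac t{2^i}\Big)\Big)^{1/2}\le C\sqrt t\,L_t^2a_t^{-1/2}.$$
Together with (18), this gives on $\Omega_\infty$
$$e_t:=v_t+\frac{Y_t}{g\Lambda_t}=O(L_t^2a_t^{-3/2}).\tag{19}$$

*Step 5: a mirror coupling.* We claim that, for large $n$ and $n\le t\le n^2$,
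$$\mathbb E\big[\mathbb 1_{\Omega_n}|\mathbb E(v_t\mid\mathcal F_n)|\big]\le Ca_n^2(n/t)^{1/8}+C\,\mathbb P(\Omega_n\setminus\Omega_\infty).\tag{20}$$

We construct a second run, marked by $\dagger$. Let $\Xi$ be the history up to time $n$, and let $\varsigma$ be the reflection in the axis of angle $0$. Define $\Xi^\dagger=O_{2\theta_n}\varsigma\,\Xi$, the reflection of $\Xi$ in the axis of angle $\theta_n$. Choose the lifts so that $\theta_n^\dagger=\theta_n$.

The histories $\Xi^\dagger$ and $\Xi$ have the same law. Indeed, the law of $\Xi$ is $O(2)$-invariant. Replacing $\Xi$ by $O_\Theta\Xi$, with $\Theta$ independent and uniform, replaces $\Xi^\dagger$ by $O_{\Theta+2\theta_n}\varsigma\,\Xi$, which has the law of $\Xi$. Moreover $\Omega_n^\dagger=\Omega_n$, since the conditions defining this event are invariant.

For $s\ge n$, put $\tau_s=\theta_s^\dagger-\theta_s$ and feed the second run with
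$$X_{s+1}^\dagger=O_{\tau_s}X_{s+1},$$
using fresh randomness for its draws. Since $P$ is rotation invariant, the two runs have the same law. Given $\mathcal F_n$, the second is distributed as the mirror image of the first. Hence
$$2\,\mathbb E(v_t\mid\mathcal F_n)=\mathbb E(v_t-v_t^\dagger\mid\mathcal F_n).$$
As $|v_t|\le\omega$, it suffices to prove that $|v_t-v_t^\dagger|\le Ca_n^2(n/t)^{1/8}$ on $\Omega_\infty\cap\Omega_\infty^\dagger$.

Write $a=a_n$ and $L=L_n$. These are comparable to $a_s$ and $L_s$ for $s\in[n,n^2]$. Define
$$\Delta_s=\int_I(1+a|y|)^2|p_s-p_s^\dagger|\,\mathrm dy,\qquad\Gamma_t=\sum_{n\le s<t}\Big(\frac st\Big)^{1/3}\frac{\Delta_s}s.$$
Then $|v_s-v_s^\dagger|\le\Delta_s/a$ and $|\tau_{s+1}-\tau_s|\le\Delta_s/(as)$. We compare the two terms of $H_t$ in turn.

For the first term, let $M_s(\theta)=W_s^\dagger(\theta+\tau_s)-W_s(\theta)$. The new observations cancel, because $\varphi(\theta+\tau_s,X^\dagger_{s+1})=\varphi(\theta,X_{s+1})$. Thus
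$$M_{s+1}(\theta)-M_s(\theta)=\int_{\tau_s}^{\tau_{s+1}}Z_{s+1}^\dagger(\theta+z)\,\mathrm dz.$$
By (N1) at time $n$ and (N4) afterwards,
$$\lambda_t|M_t(\theta_t+y)-M_t(\theta_t)|\le CaL(n/t)^{1/2}+CLa^{-1/2}(1+a|y|)^{1/2}\,\Gamma_t.\tag{21}$$

For the second term, (15) gives
$$K_t(y)-K_t(0)=gy^2+\int J_y(z-\theta_t)\,\tilde\nu_t(\mathrm dz),\qquad J_y(z)=\tilde k(y-z)-\tilde k(-z).$$
The term $gy^2$ is the same in both runs. Moreover
$$|J_y(z)|\le C|y|(|y|+|z|)^2,\qquad|J_y'(z)|\le C|y|(|y|+|z|).$$
Put $u_s=1+\log(t/s)$. The component $(\Lambda_n/\Lambda_t)\tilde\nu_n$ of $\tilde\nu_t$ contributes at most $C(n/t)^{1/2}u_n^2$ to the integral, in either run.

The component added at time $s\in[n,t)$ has weight $\lambda_s/\Lambda_t\le C(s/t)^{1/2}/s$. It contributes this weight times $\int J_y(\theta_s-\theta_t+z)p_s(z)\,\mathrm dz$. Change first the density and then the shift $\theta_s-\theta_t$. By (17), this integral differs between the runs by at most
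$$Ca^{-3}(1+a|y|)^3L^2u_s^2\big(\Delta_s+a|\tau_t-\tau_s|\big).$$
Now $a|\tau_t-\tau_s|\le\sum_{s\le i<t}\Delta_i/i$ and $(s/t)^{1/2}u_s^2\le C(s/t)^{1/3}$. Summing over $s$ and exchanging the sums, we obtain
$$a^2\big|(K_t-K_t^\dagger)(y)-(K_t-K_t^\dagger)(0)\big|\le Ca^2(n/t)^{1/3}+CL^2a^{-1}(1+a|y|)^3\,\Gamma_t.\tag{22}$$

By (13), (21) and (22), we can write $\log(p_t^\dagger/p_t)=\text{const}+h$, where
$$|h(y)|\le C(1+a|y|)^3\big(a^2(n/t)^{1/8}+L^2a^{-1/2}\Gamma_t\big).$$
For $0\le\eta\le1$, let $p^\eta$ be the density proportional to $p_t^{1-\eta}(p_t^\dagger)^\eta$. The bounds (16) are preserved by convex combinations, so $p^\eta$ satisfies the moment bounds in (17). Also $|\partial_\eta p^\eta|\le p^\eta\,(|h|+\int|h|p^\eta)$. Integrating in $\eta$ and $y$ yields
$$\Delta_t\le C_1L^5\big(a^2(n/t)^{1/8}+L^2a^{-1/2}\Gamma_t\big).$$
The sums $\sum_{s<t}(s/t)^{1/3-1/8}/s$ are bounded, and $L^7a^{-1/2}\to0$. For large $n$, induction on $t$ therefore gives $\Delta_t\le2C_1L^5a^2(n/t)^{1/8}$. Since $|v_t-v_t^\dagger|\le\Delta_t/a$, this proves (20).

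*Step 6: the errors cancel.* We use a mixingale argument, as in McLeish (1975). For large $i$, let $l_i=\lceil(\log i)^2\rceil$, $n(i)=2^{i-l_i}$ and
$$E_i=\mathbb 1_{\Omega_{n(i)}}\sum_{2^i\le t<2^{i+1}}\varepsilon_te_t.$$
The $E_i$ are bounded in $L^4$, and $\mathbb P(\Omega_{n(i)}\setminus\Omega_\infty)$ is smaller than any power of $1/i$. So (19) and the Cauchy–Schwarz inequality give
$$\mathbb E\,E_i^2\le C(\log i)^4\,i^{-3\gamma}.$$
By (20) and $\mathbb E(Y_t\mid\mathcal F_{n(i)})=Y_{n(i)}$, the series $\sum_i\mathbb E|\mathbb E(E_i\mid\mathcal F_{n(i)})|$ converges. Next,
$$E_i-\mathbb E(E_i\mid\mathcal F_{n(i)})=\sum_{l=0}^{l_i}\big(\mathbb E(E_i\mid\mathcal F_{2^{i+1-l}})-\mathbb E(E_i\mid\mathcal F_{2^{i-l}})\big).$$
For fixed $l$, the summands are martingale differences in $i$. Since $3\gamma>1$, their series converges almost surely. By Doob's inequality, its largest partial sum has $L^2$-norm at most
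$$2\Big(\sum_{i:\,l_i\ge l}\mathbb E\,E_i^2\Big)^{1/2}\le Ce^{-b\sqrt l}.$$
This is summable in $l$, so $\sum_iE_i$ converges almost surely. Sums over incomplete blocks tend to zero by (19). Hence $\sum_t\varepsilon_te_t$ converges almost surely on $\Omega_\infty$.

*Step 7: conclusion.* Write $\simeq$ for equality up to an almost surely convergent sequence. Since $\varepsilon_t/\Lambda_t=1/\Lambda_t-1/\Lambda_{t+1}$, we have on $\Omega_\infty$
$$\theta_T\simeq-\frac1g\sum_{n_0\le t<T}\Big(\frac1{\Lambda_t}-\frac1{\Lambda_{t+1}}\Big)Y_t.$$
By Komlós et al. (1976), a centered random walk with bounded steps is within $O(\log t)$ of a Brownian motion, almost surely on an extended space. Thus $-Y_t=\sqrt g\,\mathcal W(t)+O(\log t)$, with $\mathcal W$ a standard Brownian motion. Summing by parts and using $\mathcal W(T)/\Lambda_T\to0$,
$$\theta_T\simeq\sum_{n_0<t\le T}\frac{\mathcal W(t)-\mathcal W(t-1)}{\sqrt g\,\Lambda_t}\simeq\int_e^T\frac{\mathrm d\mathcal W(s)}{2\kappa\sqrt{gs}\,(\log s)^\gamma}.$$
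The last step holds because the two integrands differ by $O(s^{-1/2}(\log s)^{-\gamma-1})$, which is square-integrable.

The Wiener integral equals $B(\sigma(T))$ for a standard Brownian motion $B$ that does not depend on $n_0$. On $\Omega_\infty$ we have $\theta_T-\theta_T^\circ\to0$ modulo $\omega$, and $\mathbb P(\Omega_\infty)\to1$ as $n_0\to\infty$. This proves the first assertion. The others follow because $\sigma$ is bounded if and only if $\gamma>1/2$, and Brownian motion on a circle is recurrent. ∎
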